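# A SHORT CONVERGENCE PROOF FOR CYCLIC PROJECTION METHODS FOR THE SPLIT COMMON ZERO POINT PROBLEM IN UNIFORMLY CONVEX AND SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reich and Tuyen proved the strong convergence of a hybrid and a shrinking projection algorithm for the split common zero point problem with multiple output sets. They assume that a solution exists, that the domain space is uniformly convex and smooth, that the image spaces are smooth, and that the proximal parameters $\mu_n$ and tolerances $\varepsilon_n$ satisfy $\inf_n\mu_n>0$ and $\mu_n\varepsilon_n\to0$. Under the same assumptions, we give one short proof that every sequence generated by either algorithm converges to the solution nearest to the starting point. The proof rests on an elementary lemma about minimizing sequences and does not use weak convergence.

**Key Words and Phrases:** Haugazeau's method, maximal monotone operator, minimizing sequence, uniformly convex space.

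**2020 Mathematics Subject Classification:** 47H05, 47J25, 46B20, 90C25.

## 1. Introduction

Consider a Banach space $E$, finitely many bounded linear operators $T_i$ from $E$ into Banach spaces $E_i$, and a maximal monotone operator $A_i$ on each $E_i$. The split common zero point problem with multiple output sets asks for a point $x\in E$ such that $0\in A_i(T_ix)$ for every $i$. It descends from the split feasibility problem of Censor and Elfving [8]; see, for example, [7, 16] for intermediate models.

In 2024 Reich and Tuyen [17] proposed two algorithms for this problem, each of which treats one operator per iteration. Their hybrid algorithm belongs to the line of Haugazeau [12] and of Solodov and Svaiter [19], and their shrinking algorithm to that of Takahashi, Takeuchi and Kubota [20]. The two convergence proofs [17, Theorems 3.2 and 3.4] consist of seven and five claims. Together they invoke weak sequential compactness, weak lower semicontinuity of the norm, demiclosedness of the enlargements of a monotone operator, the Kadec–Klee property, and a uniform convexity inequality for the squared norm.

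The shortest treatments of hybrid methods known to us use an abstract principle: the iterates converge strongly once all their weak cluster points are solutions. See [9, 4] for Banach spaces, [3] and [1, Proposition 2.1] for Hilbert spaces, and [14] for a recent stochastic version. Proving this principle and verifying its hypothesis again require weak convergence arguments. For shrinking methods a direct Cauchy sequence argument is known (see [2] and [17, Theorem 3.4]). It relies on the outer approximations being nested, and those of the hybrid method need not be.

In this paper we obtain an equally elementary argument for both methods at once. The closed convex hulls of the tails of the iterates supply the missing nested family. A single lemma on minimizing sequences then gives the existence of the projections, the asymptotic regularity of the iterates, a candidate limit, and strong convergence to it. None of the five tools listed above is needed. The only theorem quoted in the proof is the Hahn–Banach separation theorem.

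The ingredients are not new. Both lemmas of Section 2 are classical in substance (see, for example, [11]), and convex hulls of tails are a familiar substitute for weak cluster points. Testing against the graph of a monotone operator goes back to Minty [15]. The freedom in Step 5 of our algorithm follows the outer approximation scheme of Combettes [9]. Claims 1 and 2 below, and the choice of indices in Claim 3, are adapted from [17]. Weak compactness has also been removed from other convergence proofs by logical methods [10]. Our contribution is the shorter route to the limit in Claims 3 and 4.

Section 2 proves the two lemmas. Section 3 proves the convergence theorem under the assumptions of [17], and Section 4 records two special cases.

## 2. Preliminaries

All spaces are real, and $\langle x,f\rangle$ stands for $f(x)$. A Banach space $X$ is *uniformly convex* if $u_n-v_n\to0$ whenever $\|u_n\|\le1$, $\|v_n\|\le1$ and $\|u_n+v_n\|/2\to1$. It is *smooth* if for every $x\in X$ exactly one functional $J_X(x)\in X^*$ satisfies
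$$\langle x,J_X(x)\rangle=\|x\|^2=\|J_X(x)\|^2 .$$
By uniqueness, $J_X(-x)=-J_X(x)$.

An operator $A:X\rightrightarrows X^*$ with graph $Gr(A)$ is *monotone* if $\langle a-b,a^*-b^*\rangle\ge0$ for all $(a,a^*),(b,b^*)\in Gr(A)$. It is *maximal monotone* if, in addition, no pair can be added to its graph without destroying monotonicity. For such an operator, the definition applied to the pair $(y,0)$ says that
$$0\in Ay\iff\langle y-a,a^*\rangle\le0\quad\forall (a,a^*)\in Gr(A).\tag{2.1}$$
For $\varepsilon\ge0$, the enlargement of Burachik and Svaiter [6] is
$$A^\varepsilon(z)=\{u\in X^*:\ \langle a-z,a^*-u\rangle\ge-\varepsilon\quad\forall(a,a^*)\in Gr(A)\}.$$

For the rest of this section, fix a Banach space $E$ and a point $x_0\in E$, and write $d(C)=\inf_{v\in C}\|v-x_0\|$. Suppose that $D_n$ are nonempty subsets of $E$ with $d(D_n)\to r<\infty$. We call $\{u_n\}$ a *minimizing sequence for* $\{D_n\}$ if $u_n\in D_n$ for all $n$ and $\|u_n-x_0\|\to r$. Such sequences always exist.

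**Lemma 2.1.** *Let $E$ be uniformly convex, and let $D_n$ be nonempty convex subsets of $E$ with $d(D_n)\to r<\infty$.*

i) *If $\{u_n\}$ and $\{v_n\}$ are minimizing sequences for $\{D_n\}$, then $u_n-v_n\to0$.*

ii) *If each $D_n$ is closed and contains $D_{n+1}$, then some $q\in\bigcap_nD_n$ satisfies $\|q-x_0\|=r$.*

*Proof.* After a translation, we may take $x_0=0$.

i) The case $r=0$ is trivial, so let $r>0$ and put $s_n=\max\{\|u_n\|,\|v_n\|\}\to r$. For large $n$, the points $u_n/s_n$ and $v_n/s_n$ lie in the unit ball. As $(u_n+v_n)/2\in D_n$, their midpoint has norm at least $d(D_n)/s_n\to1$. Hence $(u_n-v_n)/s_n\to0$.

ii) Take a minimizing sequence $\{u_n\}$. For any choice of indices $k_n\ge n$, the sequence $\{u_{k_n}\}$ is also minimizing, so $u_n-u_{k_n}\to0$ by i). This means that $\{u_n\}$ is a Cauchy sequence. Its limit is the required point $q$. □

Taking all $D_n$ equal to a nonempty closed convex set $C$, we see that in a uniformly convex space $C$ has exactly one point nearest to $x_0$. It is denoted by $P_Cx_0$.

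When $E$ is smooth, put
$$Q(x)=\{v\in E:\ \langle v-x,J_E(x_0-x)\rangle\le0\}.$$

**Lemma 2.2.** *Let $E$ be smooth, let $C\subset E$ be convex and let $x\in C$. Then $\|x-x_0\|=d(C)$ if and only if $C\subset Q(x)$.*

*Proof.* Put $\rho=\|x_0-x\|$. Both conditions hold if $\rho=0$, so let $\rho>0$. Every $v\in Q(x)$ satisfies $\rho^2\le\langle x_0-v,J_E(x_0-x)\rangle\le\rho\|x_0-v\|$, which proves the "if" part.

Conversely, if $\rho=d(C)$, then $C$ misses the open ball $U$ with center $x_0$ and radius $\rho$. Two disjoint nonempty convex sets, one of them open, can be separated by a nonzero continuous functional. Thus there is $f\in E^*$ with $\|f\|=\rho$ and
$$\langle v,f\rangle\le\inf_{u\in U}\langle u,f\rangle=\langle x_0,f\rangle-\rho^2\quad\forall v\in C.$$
The choice $v=x$ forces $\langle x_0-x,f\rangle=\rho^2$. So $f=J_E(x_0-x)$, and the displayed inequality reads $\langle v-x,f\rangle\le0$. □

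## 3. Main results

We work under the assumptions of [17]. The Banach space $E$ is uniformly convex and smooth. For $i=0,1,\dots,N$, the Banach space $E_i$ is smooth, $A_i:E_i\rightrightarrows E_i^*$ is maximal monotone, and $T_i:E\to E_i$ is bounded and linear. Here $E_0=E$ and $T_0$ is the identity. The solution set
$$\Omega=\{x\in E:\ 0\in A_i(T_ix)\ \text{ for } i=0,1,\dots,N\}$$
is assumed to be nonempty. By (2.1), it is closed and convex.

The operators are selected by an *index control mapping* $\mathrm{Ind}:\{0,1,2,\dots\}\to\{0,\dots,N\}$. This means that for each $i$ there is $M_i$ such that $\mathrm{Ind}$ takes the value $i$ on every block of $M_i$ consecutive integers. The parameters $\mu_n>0$ and $\varepsilon_n\ge0$ are subject to the conditions

(C1) $\mu:=\inf_n\mu_n>0$;

(C2) $\mu_n\varepsilon_n\to0$.

### 3.1. A common projection algorithm

The two algorithms of [17] differ only in the set $D_n$ that is carried from one iteration to the next.

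**Algorithm 1.** Start from any $x_0\in E$ and $D_0=E$. For $n=0,1,2,\dots$, proceed as follows.

**Step 1** Put $y_n=T_{\mathrm{Ind}(n)}x_n$.

**Step 2** Choose $z_n\in E_{\mathrm{Ind}(n)}$ with
$$0\in J_{E_{\mathrm{Ind}(n)}}(z_n-y_n)+\mu_nA_{\mathrm{Ind}(n)}^{\varepsilon_n}(z_n).\tag{3.1}$$

**Step 3** Put $w_n=J_{E_{\mathrm{Ind}(n)}}(y_n-z_n)$ and
$$C_n=\{v\in E:\ \langle T_{\mathrm{Ind}(n)}v-z_n,w_n\rangle\le\mu_n\varepsilon_n\}.$$

**Step 4** Put $x_{n+1}=P_{C_n\cap D_n}x_0$.

**Step 5** Choose a closed convex set $D_{n+1}$ with $C_n\cap D_n\subset D_{n+1}\subset Q(x_{n+1})$.

As in [17], a sequence generated by the algorithm comes with points $z_n$ satisfying (3.1). Their existence is discussed in Remark 3.4.

**Theorem 3.1.** *In the setting above, assume* (C1) *and* (C2). *Then Steps 3–5 can be carried out whenever Step 2 can, and every sequence $\{x_n\}$ generated by Algorithm 1 converges in norm to $P_\Omega x_0$.*

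*Proof.* Inclusion (3.1) says that $w_n/\mu_n\in A^{\varepsilon_n}_{\mathrm{Ind}(n)}(z_n)$, that is,
$$\mu_n\langle z_n-a,a^*\rangle\le\mu_n\varepsilon_n+\langle z_n-a,w_n\rangle\quad\forall(a,a^*)\in Gr(A_{\mathrm{Ind}(n)}).\tag{3.2}$$
The argument has four parts.

**Claim 1.** Steps 3–5 can be carried out, $\Omega\subset D_n$ and $x_n=P_{D_n}x_0$.

The last two assertions are trivial for $n=0$. Suppose that they hold for $n$. For $p\in\Omega$, inequality (3.2) with $(a,a^*)=(T_{\mathrm{Ind}(n)}p,0)$ gives $p\in C_n$. Hence the closed convex set $C_n\cap D_n$ contains $\Omega$, and $x_{n+1}$ exists. By Lemma 2.2, $C_n\cap D_n\subset Q(x_{n+1})$, so Step 5 is possible. The set $D_{n+1}$ contains $\Omega$ and $x_{n+1}$, and the same lemma gives $x_{n+1}=P_{D_{n+1}}x_0$.

**Claim 2.** $\|x_n-x_0\|\to r$ for some $r\le d(\Omega)$, $\|x_{n+1}-x_n\|\to0$ and $\|y_n-z_n\|\to0$.

Since $D_n$ contains $\Omega$ and $x_{n+1}$, the numbers $\|x_n-x_0\|=d(D_n)$ are at most $d(\Omega)$ and are nondecreasing. Let $r$ be their limit. Both $\{x_n\}$ and $\{x_{n+1}\}$ are minimizing for $\{D_n\}$, so $x_{n+1}-x_n\to0$ by Lemma 2.1 i).

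Put $L=\max_i\|T_i\|$. As $x_{n+1}\in C_n$, we have
$$\begin{aligned}\|y_n-z_n\|^2&=\langle T_{\mathrm{Ind}(n)}(x_n-x_{n+1}),w_n\rangle+\langle T_{\mathrm{Ind}(n)}x_{n+1}-z_n,w_n\rangle\\&\le L\|x_n-x_{n+1}\|\,\|y_n-z_n\|+\mu_n\varepsilon_n .\end{aligned}$$
Therefore $\|y_n-z_n\|\le L\|x_n-x_{n+1}\|+\sqrt{\mu_n\varepsilon_n}$, which tends to $0$ by (C2).

**Claim 3.** There is $q\in\Omega$ with $\|q-x_0\|\le r$.

Let $F_n$ be the closed convex hull of $\{x_k:k\ge n\}$. These sets decrease and $d(F_n)\le r$, so Lemma 2.1 ii) provides $q\in\bigcap_nF_n$ with $\|q-x_0\|\le r$.

Fix $i$ and $(a,a^*)\in Gr(A_i)$. For each $n$, choose $m=m(n)$ with $n\le m<n+M_i$ and $\mathrm{Ind}(m)=i$. Since $m-n$ is bounded, Claim 2 yields
$$\|T_ix_n-z_m\|\le L\|x_n-x_m\|+\|y_m-z_m\|\to0\quad(n\to\infty).$$
In particular, $\{z_{m(n)}\}$ is bounded. By (3.2) and (C1),
$$\langle T_ix_n-a,a^*\rangle\le\|T_ix_n-z_m\|\,\|a^*\|+\frac{\mu_m\varepsilon_m+\|z_m-a\|\,\|y_m-z_m\|}{\mu},$$
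and the right-hand side tends to $0$. Thus, for each $\eta>0$, the closed convex set $\{v\in E:\langle T_iv-a,a^*\rangle\le\eta\}$ contains a tail of $\{x_n\}$, and hence contains $q$. So $\langle T_iq-a,a^*\rangle\le0$. As $i$ and $(a,a^*)$ were arbitrary, (2.1) gives $q\in\Omega$.

**Claim 4.** $x_n\to q=P_\Omega x_0$.

From $q\in\Omega$ and $\|q-x_0\|\le r\le d(\Omega)$ we get $q=P_\Omega x_0$ and $\|q-x_0\|=r$. Since $q$ lies in every $D_n$, the constant sequence $q,q,\dots$ is minimizing for $\{D_n\}$. So is $\{x_n\}$, and Lemma 2.1 i) gives $x_n-q\to0$. □

### 3.2. The hybrid and shrinking projection algorithms

The two extreme choices in Step 5 give the two theorems of Reich and Tuyen.

**Corollary 3.2** ([17, Theorem 3.2]). *In the setting of Theorem 3.1, assume* (C1) *and* (C2). *Every sequence generated by Steps 1–3 and the hybrid rule*
$$x_{n+1}=P_{C_n\cap Q(x_n)}x_0$$
*converges in norm to $P_\Omega x_0$.*

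*Proof.* Note that $Q(x_0)=E$, and take $D_{n+1}=Q(x_{n+1})$. □

**Corollary 3.3** ([17, Theorem 3.4]). *In the setting of Theorem 3.1, assume* (C1) *and* (C2). *Every sequence generated by Steps 1–3 and the shrinking rule*
$$x_{n+1}=P_{C_0\cap\dots\cap C_n}x_0$$
*converges in norm to $P_\Omega x_0$.*

*Proof.* Take $D_{n+1}=C_n\cap D_n$. This is the set called $C_{n+1}$ in [17, Algorithm 3]. □

**Remark 3.4.** Step 2 can always be carried out if, for instance, the smooth spaces $E_i$ are also uniformly convex. In such a space $J_{E_i}+B$ is surjective for every maximal monotone $B$ [5]. It suffices to apply this to $B=\mu_nA_i(\cdot+y_n)$ and to note that $A_i(z)\subset A_i^{\varepsilon_n}(z)$.

Smoothness alone is not enough. Let $E_1$ be smooth and nonreflexive. By James's theorem [13], some $f\in E_1^*$ does not attain its norm. Take $N=1$, $E=\mathbb R$, $A_0=0$, $Gr(A_1)=\ker f\times\mathbb Rf$ and $T_1t=te$, where $\langle e,f\rangle=1$. Then $A_1$ is maximal monotone, $A_1^\varepsilon=A_1$ for all $\varepsilon\ge0$, and $\Omega=\{0\}$. If $x_0=1$ and $\mathrm{Ind}(0)=1$, then (3.1) would make $J_{E_1}(e-z_0)$ a nonzero multiple of $f$, so $f$ would attain its norm. Thus the theorems of [17], like Theorem 3.1, necessarily concern those runs in which the points $z_n$ exist.

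## 4. Applications

We note how the two problems considered in [17, Section 4] fit into Theorem 3.1. The assumptions on the spaces, on the operators $T_i$ and on $\mathrm{Ind}$ remain in force.

### 4.1. Split minimum point problem

Let $f_i:E_i\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. By Rockafellar's theorem [18], $A_i=\partial f_i$ is maximal monotone, and its zeros are the minimizers of $f_i$. Hence $\Omega$ consists of the points $x$ such that $T_ix$ minimizes $f_i$ for every $i$. If such a point exists and (C1) and (C2) hold, then every sequence generated by Algorithm 1 converges in norm to the one nearest to $x_0$.

### 4.2. Split feasibility problem

Let $f_i$ be the indicator function of a nonempty closed convex set $L_i\subset E_i$, and take $\mu_n=1$ and $\varepsilon_n=0$. By Lemma 2.2, applied in $E_{\mathrm{Ind}(n)}$, inclusion (3.1) says that $z_n$ is a point of $L_{\mathrm{Ind}(n)}$ nearest to $y_n$. If $\Omega=\bigcap_iT_i^{-1}(L_i)$ is nonempty, then every sequence generated in this way converges in norm to $P_\Omega x_0$.
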